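# Tight Bounds on the Vapnik-Chervonenkis Dimension of Convex Polytope Classifiers with Margin

Claude

*Autonomous unpublished manuscript*

***Abstract*— The number of examples needed to learn a large-margin classifier is governed by the margin version of the Vapnik-Chervonenkis (VC) dimension. We determine this quantity, up to absolute constant factors, for convex polytope classifiers with $n$ facets and margin $\gamma$ on the unit ball of $\mathbb R^d$. If $d\ge4$, $\gamma\le c$ and $2\le n\le\gamma^{-cd}$, where $c>0$ is an absolute constant, then its order is $dn\log(1+\min\{n,\log n/(\gamma^2d)\})$. In high dimension this is $n\log n/\gamma^2$, so the $\log n$ factor cannot be eliminated even when the margin is a fixed constant. The lower bound is built from an error-correcting code. It also gives new lower bounds for $\varepsilon$-nets with margin and for $k$-means coresets.**

## I. Introduction

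We consider two-class classification, with observations in the unit ball of $\mathbb R^d$ and labels in $\{+1,-1\}$. Following Takács and Pataki [1], let MIN$(d,n)$ be the family of classifiers $\mathrm{sgn}\,\varphi(\mathbf x)$, where

$$\varphi(\mathbf x)=\min_{1\le i\le n}(\mathbf w_i^T\mathbf x+b_i).$$

Replacing the minimum by a maximum gives MAX$(d,n)$. The union of the two families is MINMAX$(d,n)$, the family of *convex polytope classifiers*. We always normalize the weights so that $\|\mathbf w_i\|\le1$.

Such a classifier gives the label $y$ to $\mathbf x$ *with margin $\gamma$* if $y\varphi(\mathbf x)\ge\gamma$. A family $\mathcal G$ *$\gamma$-shatters* a finite subset of the unit ball if its members produce every labeling of the subset with margin $\gamma$. The largest size of a $\gamma$-shattered set is denoted by $h_\gamma(\mathcal G)$. It is at most the ordinary VC dimension $h(\mathcal G)$. Changing signs shows that $h_\gamma(\mathrm{MIN}(d,n))=h_\gamma(\mathrm{MAX}(d,n))$.

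The quantity $h_\gamma$ measures the statistical cost of learning. Suppose that the data are labeled with margin $\gamma$ by an unknown member of $\mathcal G$. To reach error $\varepsilon$ with confidence $1-\delta$, the best learning algorithm needs

$$\Theta\left(\frac{h_\gamma(\mathcal G)+\log(1/\delta)}{\varepsilon}\right)$$

examples in the worst case [2], [3].

Takács and Pataki asked whether the logarithm can be removed from the bound $h(\mathrm{MIN}(d,n))=O(dn\log n)$. Csikós, Mustafa and Kupavskii [4] showed that it cannot, but their construction has an exponentially small margin. Much of the algorithmic work on polytope classifiers assumes a large margin (e.g. [5]–[9]). For that setting Attias and Kontorovich [10] proved the dimension-free upper bound $O(n\log n/\gamma^2)$. Their lower bound with a $\log n$ factor is derived from [4] and uses weights of unrestricted norm. To the best of our knowledge, no lower bound superlinear in $n$ was known for any fixed margin.

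This paper answers the question for classifiers with margin. We prove that

$$h_\gamma(\mathrm{MIN}(d,n))=\Theta\left(dn\log\left(1+\min\left\{n,\ \frac{\log n}{\gamma^2d}\right\}\right)\right)\tag{1}$$

whenever $d\ge4$, $0<\gamma\le c$ and $2\le n\le\gamma^{-cd}$, and that the same holds for MINMAX$(d,n)$. Some condition of this type on $n$ is necessary. The points of a $\gamma$-shattered set are at least $2\gamma$ apart, so there are at most $(1+1/\gamma)^d$ of them.

Throughout, $\log$ has base 2 and all implied constants are absolute. We write

$$t=\frac{\log n}{\gamma^2d},\qquad F(d,n,\gamma)=dn\log(1+\min\{n,t\}).$$

## II. Known facts

Without a margin, the order of the VC dimension is known. It is linear in $n$ for $d\le3$ [11], [12], which explains the condition $d\ge4$ in (1).

**Theorem 1 ([1], [4], [11]):** If $n\ge2$, then $h(\mathrm{MINMAX}(d,n))=O(dn\log n)$. If also $d\ge4$, then $h(\mathrm{MIN}(d,n))=\Omega(dn\log n)$.

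We will use only the upper bound of Theorem 1, together with three classical facts.

- *Sauer's lemma* [13]. If a family of subsets of an $N$-element set shatters no set of more than $\alpha N$ elements, where $\alpha\le1/2$, then it has at most $\sum_{i\le\alpha N}\binom Ni\le2^{H(\alpha)N}$ members. Here $H$ is the binary entropy function.
- *Šidák's inequality* [14]. A centered Gaussian vector $(Z_1,\dots,Z_N)$ satisfies $\Pr(\max_j|Z_j|\le\eta)\ge\prod_j\Pr(|Z_j|\le\eta)$.
- *The Varshamov bound* [15]. If $\sum_{i<D}\binom{m-1}i<2^R$, then there is a subspace of $\mathbb F_2^m$, defined by $R$ linear equations, in which every nonzero vector has more than $D$ nonzero entries.

The upper bound in (1) follows by standard methods. Given $\mathbf a_1,\dots,\mathbf a_N$ in a Euclidean unit ball, define the seminorm $\|\mathbf v\|_*=\max_j|\mathbf v^T\mathbf a_j|$. Let $K(\rho)$ be the least number of $\|\cdot\|_*$-balls of radius $\rho$ that cover the Euclidean unit ball. Estimates of the next kind go back to Carl and Pajor [16]. The proof below is the Gaussian shift argument used for the dual Sudakov inequality [17].

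**Theorem 2:** For every $\eta>0$, $\ \ln K(2\eta)\le\eta^{-2}\left(2+\ln(2+\eta^2N)\right)$.

*Proof.* Let $B=\{\mathbf z:\|\mathbf z\|_*\le\eta\}$. Let $\mu$ be the centered Gaussian measure with covariance $\sigma^2I$, where $\eta^2/(2\sigma^2)=\ln(2+\eta^2N)$. Each event $|\mathbf z^T\mathbf a_j|>\eta$ has measure at most $1/(2+\eta^2N)$. By Šidák's inequality,

$$\mu(B)\ge\left(1-\frac1{2+\eta^2N}\right)^N\ge e^{-2/\eta^2}.$$

Since $B$ is symmetric, for $\|\mathbf v\|\le1$ we have

$$\mu(\mathbf v+B)=e^{-\|\mathbf v\|^2/(2\sigma^2)}\int_B\cosh(\mathbf v^T\mathbf z/\sigma^2)\,d\mu(\mathbf z)\ge e^{-1/(2\sigma^2)-2/\eta^2}.$$

Hence at most $e^{1/(2\sigma^2)+2/\eta^2}$ such translates can be pairwise disjoint. The centers of a maximal disjoint family give a cover of radius $2\eta$. ■

The case $t\le1$ of the following theorem is the dimension-free bound mentioned in the Introduction.

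**Theorem 3:** If $n\ge2$ and $0<\gamma\le1$, then $h_\gamma(\mathrm{MINMAX}(d,n))=O(F(d,n,\gamma))$.

*Proof.* Let $\mathbf x_1,\dots,\mathbf x_N$ be $\gamma$-shattered. Theorem 1 gives $N=O(dn\log n)$, which settles the case $t\ge n$.

Truncating the biases to $[-2,2]$ preserves every labeling with margin $\gamma$. Put $\mathbf a_j=(\mathbf x_j,1)/\sqrt2$ and $\mathbf v_i=(\mathbf w_i,b_i)/\sqrt5$. These vectors lie in the unit ball of $\mathbb R^{d+1}$, and the margin becomes $\gamma/\sqrt{10}>\gamma/4$. Moving each $\mathbf v_i$ by at most $\gamma/4$ in $\|\cdot\|_*$ therefore changes no label. Counting both the minimum and the maximum, we get

$$2^N\le2K(\gamma/4)^n.\tag{2}$$

Apply Theorem 2 with $\eta=\gamma/8$. Then (2) shows that $z=\eta^2N$ satisfies $z=O(n\ln(2+z))$, so $z=O(n\log n)$. Thus $N=O(n\log n/\gamma^2)=O(dnt)$, which settles the case $t\le1$.

If $1<t<n$, take $\eta=\gamma\sqrt t=\sqrt{(\log n)/d}$. Now $\eta^2N=O(n\log^2n)$, so $\ln K(2\eta)=O(d)$. By the usual volume argument, a seminorm ball of radius $2\eta$ in $\mathbb R^{d+1}$ is covered by $(1+16\sqrt t)^{d+1}$ balls of radius $\gamma/4$. So (2) gives $N=O(dn\log(1+t))$. ■

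## III. New Lower Bounds

Our constructions meet a stronger requirement than $\gamma$-shattering: every hyperplane stays away from every point.

An *$(N,n,d,\gamma)$-arrangement* is a finite set $\mathcal P$ of at least $N$ points in the unit ball of $\mathbb R^d$ with the following property. For every $Y\subseteq\mathcal P$ there are $\mathbf w_1,\dots,\mathbf w_n$ in the unit ball such that

- $|\mathbf w_i^T\mathbf x|\ge\gamma$ for all $i$ and all $\mathbf x\in\mathcal P$, and
- $Y=\{\mathbf x\in\mathcal P:\max_i\mathbf w_i^T\mathbf x>0\}$.

Such an arrangement proves $h_\gamma(\mathrm{MIN}(d,n))=h_\gamma(\mathrm{MAX}(d,n))\ge N$. We may always increase $n$ and $d$, or decrease $N$ and $\gamma$.

We begin with two simple operations. The first is the usual orthogonal sum. The second is a quantitative form of the sphere slicing method of [1], which is credited there to I. Pilászy.

**Theorem 4 (sums and sphere slicing):** Suppose that an $(N,n,d,\gamma)$-arrangement exists, with $\gamma\le1$. Let $\kappa,u,r$ be positive integers and let $0<\rho\le1$.

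(i) There is a $(\kappa N,\ n,\ \kappa d,\ \gamma/\sqrt\kappa)$-arrangement.

(ii) If $u\le\rho^{-r}$, then there is a $(uN,\ un,\ d+r+2,\ \rho^2\gamma/12)$-arrangement.

*Proof.* (i) Place $\kappa$ copies in orthogonal coordinate subspaces. If the $j$th copy needs the weights $\mathbf w_1^j,\dots,\mathbf w_n^j$, use $\mathbf w_i=(\mathbf w_i^1,\dots,\mathbf w_i^\kappa)/\sqrt\kappa$.

(ii) By volume comparison, a maximal $\rho$-separated subset of the unit ball of $\mathbb R^r$ has at least $\rho^{-r}$ points. Lifting $u$ of them to the upper hemisphere gives unit vectors $\mathbf p_1,\dots,\mathbf p_u\in\mathbb R^{r+1}$ with pairwise inner products at most $1-\rho^2/2$. Form the $j$th copy by transforming points and weights as follows:

$$\mathbf x\mapsto(\mathbf x,\ \mathbf p_j,\ 1)/\sqrt3,\qquad\mathbf w\mapsto(\rho^2\mathbf w/4,\ \mathbf p_j,\ -1)/\sqrt3.$$

Within a copy, inner products between weights and points are multiplied by $\rho^2/12$. Between different copies they are at most $(\rho^2/4-\rho^2/2)/3=-\rho^2/12$. So the copies can be labeled independently, using $n$ weights each. ■

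The single point $1\in\mathbb R$ is a $(1,1,1,1)$-arrangement. Starting from it, Theorem 4 gives the trivial lower bound $\Omega(n/\gamma^2)$ for small $\gamma$ and large $d$. Neither operation increases the ratio $N\gamma^2/n$, so better starting arrangements are needed.

The first of these handles small margins. Its combinatorial part is the dyadic construction of Pach and Tardos [18], which also underlies [4]. We embed it so that the margin is only polynomially small in the number of facets.

**Theorem 5:** For every integer $s\ge1$ there is an $(s2^{s-1},\ 2^s,\ 5,\ 2^{-O(s)})$-arrangement whose points all have the same last coordinate.

*Proof.* A *switch* is a triple $(j,\alpha,\beta)$, where $1\le j\le s$, $\alpha\in\{0,1\}^{j-1}$ and $\beta\in\{0,1\}^{s-j}$. There are $s2^{s-1}$ switches.

Given a set $Y$ of switches, transform each word $\sigma\in\{0,1\}^s$ in $s$ steps. In step $j$, flip the $j$th bit if $(j,\alpha,\beta)\in Y$, where $\alpha$ and $\beta$ are the current bits before and after position $j$. Call the final word $\tau$. Say that $\sigma$ *hits* $(j,\alpha,\beta)$ if $\tau$ begins with $\alpha1$ and $\sigma$ ends with $0\beta$.

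Every step permutes $\{0,1\}^s$, so exactly one $\sigma$ has become $\alpha0\beta$ just before step $j$. Only this word can hit $(j,\alpha,\beta)$, and it does so exactly when the switch is in $Y$. Thus $Y$ is the set of switches hit by some $\sigma$.

For a binary word $\pi$ put $[\pi]=\sum_i\pi_i10^{-i}$. If $\pi$ has length $j\le s$, then $10^j|[\tau]-[\pi]|$ is at most $1/9$ when $\tau$ begins with $\pi$, and at least $8/9$ otherwise. Let a bar denote reversal, and put

$$\xi=[\tau],\qquad\zeta=[\bar\sigma],\qquad Q=\tfrac12-100^j\left(\xi-[\alpha1]\right)^2-100^{s-j+1}\left(\zeta-[\overline{0\beta}]\right)^2.$$

Then $Q>1/4$ if $\sigma$ hits the switch, and $Q<-1/4$ otherwise.

The number $100^{-j}Q$ is the inner product of $(1,\xi,\zeta,\zeta^2,\xi^2)$ with a vector that depends only on the switch. This vector has length $2^{O(s)}$ and last coordinate $-1$. Dividing these vectors by a common factor $2^{O(s)}$ gives the points. The $2^s$ vectors $(1,\xi,\zeta,\zeta^2,\xi^2)/\sqrt5$ are the weights. ■

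For a constant margin we need a different set system. Eisenstat and Angluin [19] obtained the $\log n$ factor for unions in an abstract, randomly constructed set system. The next theorem shows that high degree and small intersections are enough.

**Theorem 6:** Let $(X_g)_{g\in G}$ be $L$-element subsets of a finite set $X$ with $|X|\ge6$. Suppose that $|X_g\cap X_{g'}|\le1$ for $g\ne g'$, and that every element of $X$ lies in exactly $\Delta\ge2^{L+2}$ of the sets. Then the family $\mathcal U$ of unions of at most $16|X|/L$ of the sets, including the empty union, shatters at least $|X|/4$ elements.

*Proof.* Double counting gives $|G|=\Delta|X|/L$. Choose $Y\subseteq X$ uniformly at random. Independently of $Y$ and of each other, mark the indices $g$ with probability $2^{L+2}/\Delta$ each. Call $g$ *selected* if it is marked and $X_g\subseteq Y$. Let $U\subseteq Y$ be the union of the selected sets.

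Each $g$ is selected with probability $4/\Delta$, so the expected number of selected indices is $4|X|/L$.

Fix $x\in X$ and condition on $x\in Y$. The $\Delta$ sets through $x$ are disjoint outside $x$, so they are selected independently, each with probability $8/\Delta$. Hence

$$\Pr(x\in Y\setminus U)\le e^{-8}/2<1/4000.$$

By Markov's inequality, with probability at least $1/2$ there are at most $16|X|/L$ selected indices and $|Y\setminus U|\le|X|/1000$. So at least half of all subsets of $X$ arise from a member of $\mathcal U$ by adding at most $|X|/1000$ elements. Therefore

$$2^{|X|-1}\le|\mathcal U|\,2^{H(1/1000)|X|}.$$

If the statement were false, Sauer's lemma would give $|\mathcal U|\le2^{H(1/4)|X|}$. Since $H(1/4)+H(1/1000)<5/6$, this would force $|X|<6$. ■

We must now realize such a system by halfspaces with constant margin, with $L$ of order $\log|X|$. A halfspace will be a codeword, and a point will be a codeword with some positions erased. Their inner product will count agreements on the remaining positions. High degree requires that an erased word have many completions. A large margin requires that every other codeword disagree with it in many positions. The following theorem, which is the main step of the paper, provides both properties for many erasure patterns at once.

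**Theorem 7 (the code):** Let $p=2^9$, and let $m\ge p^{13}$ be a power of $p$. There are a binary linear code $\mathcal C$ of length $m^2$ and a family $\mathcal E$ of at least $m^3/p^{25}$ sets of positions, each of size $m^2/p^{10}$, with the following properties. Let $V_E$ denote the space of codewords that vanish outside $E$.

(a) The spaces $V_E$, $E\in\mathcal E$, have a common dimension, which is at least $m^2/(2p^{10})$.

(b) $V_E\cap V_{E'}=\{0\}$ for distinct $E,E'\in\mathcal E$.

(c) For $E\in\mathcal E$, every codeword not in $V_E$ has at least $m^2/(2p^{12})$ nonzero entries outside $E$.

*Proof.* We use a Tanner code [20] on the addition table of a vector space. Put $D=m/p^6$. Since

$$\sum_{i<D}\binom{m-1}i\le(em/D)^D=(e\,2^{54})^D<2^{56D},$$

the Varshamov bound gives a code $\mathcal C_0\subseteq\mathbb F_2^m$, defined by $56D$ equations, whose nonzero words have more than $D$ nonzero entries.

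Let $Z$ be a vector space over $\mathbb F_p$ with $m$ elements. The positions are the pairs $(x,y)\in Z\times Z$. For each $z\in Z$ there are three *lines with label $z$*: the row $x=z$, the column $y=z$ and the diagonal $x+y=z$. Distinct lines of the same direction are disjoint, and lines of different directions meet in exactly one position. Order the $m$ positions of each line arbitrarily. Let $\mathcal C$ consist of the binary arrays whose restriction to every line belongs to $\mathcal C_0$.

Consider the sets $E=T\times T$, where $T$ is a subspace of $Z$ of codimension 5. Then $|T|=pD$ and $|E|=m^2/p^{10}$. A line meets $E$ only if its label is in $T$.

For (a), an array supported on $E$ has $|T|^2$ entries to choose, and only $3|T|$ lines constrain it. Hence

$$\dim V_E\ge|T|^2-3|T|\cdot56D\ge|T|^2/2.$$

Counting graphs of linear maps shows that there are at least $(m/p^5)^5$ choices of $T$. The dimension of $V_E$ takes at most $m^2$ values, so at least $m^3/p^{25}$ choices give the same dimension. These choices form $\mathcal E$.

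For (b), distinct subspaces $T,T'$ satisfy $|T\cap T'|\le D$. A word in $V_E\cap V_{E'}$ therefore has at most $D$ nonzero entries in each row, so all its rows vanish.

For (c), call a line *outer* if its label is not in $T$. Outer lines avoid $E$. If two of $x$, $y$, $x+y$ lie in $T$, then all three do. So every position outside $E$ lies on at least two outer lines.

Let a codeword be nonzero at some position outside $E$, and take an outer line $\ell$ through that position. The word has more than $D$ nonzero positions on $\ell$. Each of them lies on a second outer line. More than $D/2$ of these second lines have the same direction, and so are disjoint. Each of them carries more than $D$ nonzero entries. This gives at least $D^2/2=m^2/(2p^{12})$ nonzero entries outside $E$. ■

The last three theorems combine into one family of arrangements. The parameter $M$ controls the dimension and $s$ controls the margin. Already the case $s=1$ gives the $\log n$ factor at a constant margin.

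**Theorem 8:** There is an absolute integer constant $A\ge6$ with the following property. For all positive integers $s$ and $M$, there is an

$$\left(n_0sM/A,\ \ n_0,\ \ AM,\ \ 2^{-As}\right)\text{-arrangement}$$

for some positive integer $n_0\le2^{AsM}$.

*Proof.* If $M\le p^{26}s^2$, apply Theorem 4(i) with $\kappa=M$ to the arrangement of Theorem 5. This gives $n_0=2^s$, $\ n_0sM/2$ points, dimension $5M$ and margin $2^{-O(s)}/\sqrt M=2^{-O(s)}$.

Otherwise let $m$ be the least power of $p$ with $m^2\ge M$. Then $m\ge p^{13}s$ and $m^2\le p^2M$. Take the code of Theorem 7 and keep

$$L=sm^2/p^{25}$$

members of $\mathcal E$. This is possible because $L$ is an integer and $s\le m$. Note that $L\ge p$.

*The set system.* Let $G=\mathcal C^s$. We view $g\in G$ as a word of length $m^2$ over the alphabet $\mathbb F_2^s$. Let $X$ be the set of pairs $(E,\ g+V_E^s)$, where $E$ is one of the $L$ retained sets and $g\in G$. Let $X_g$ consist of the $L$ pairs whose coset contains $g$.

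By (a), all elements of $X$ lie in the same number $\Delta$ of the sets $X_g$, and

$$\Delta=|V_E|^s\ge2^{sm^2/(2p^{10})}\ge2^{L+2}.$$

If $X_g$ and $X_{g'}$ share two elements, then $g-g'\in V_E^s\cap V_{E'}^s$ for some $E\ne E'$, so $g=g'$ by (b). Thus Theorem 6 applies. With

$$n_0=16|X|/L=16|G|/\Delta\le2^{sm^2},$$

the unions of at most $n_0$ sets $X_g$ shatter a set $X'\subseteq X$ of size at least $|X|/4=n_0L/64$.

*The embedding.* Let $\psi$ map the alphabet bijectively to $2^s$ equally spaced unit vectors in the plane. Two distinct ones have inner product at most $\cos(2\pi/2^s)\le1-8\cdot4^{-s}$. For $g\in G$, define the unit vector

$$\mathbf v_g=\frac1m\left(\psi(g_1),\dots,\psi(g_{m^2})\right)\in\mathbb R^{2m^2}.$$

For $x=(E,\ g+V_E^s)$, obtain $\mathbf a_x$ from $\mathbf v_g$ by setting the blocks indexed by $E$ to zero. This does not depend on the representative $g$ of the coset.

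Put $\theta=1-p^{-10}$ and $\beta=2p^{-12}4^{-s}$. If $x\in X_g$, then $\mathbf v_g^T\mathbf a_x=\theta$. If $x\notin X_g$, apply (c) to a binary component of the difference between $g$ and a representative of $x$. It gives at least $m^2/(2p^{12})$ disagreements outside $E$, so

$$\mathbf v_g^T\mathbf a_x\le\theta-\frac{8\cdot4^{-s}}{2p^{12}}=\theta-2\beta.$$

Take the points $(\mathbf a_x,1)/\sqrt2$ for $x\in X'$, and the weights $(\mathbf v_g,\ \beta-\theta)/\sqrt2$. Their inner product is $\beta/2$ if $x\in X_g$, and at most $-\beta/2$ otherwise. If a union uses fewer than $n_0$ sets, add copies of the weight $(\mathbf 0,-1)$.

We have obtained an $(n_0L/64,\ n_0,\ 2m^2+1,\ p^{-12}4^{-s})$-arrangement. Since $M\le m^2\le p^2M$, the statement holds for a large enough $A$. ■

We can now prove the main result.

**Theorem 9:** There is an absolute constant $c>0$ such that, if $d\ge4$, $0<\gamma\le c$ and $2\le n\le\gamma^{-cd}$, then $h_\gamma(\mathrm{MIN}(d,n))$ and $h_\gamma(\mathrm{MINMAX}(d,n))$ are both $\Theta(F(d,n,\gamma))$. For $d\ge5$, the lower bound is attained by an arrangement.

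*Proof.* The upper bound is Theorem 3. For the lower bound put $\lambda=\log n$, and let $c\le1/16$ be small enough in terms of $A$ and the constant in Theorem 5. We distinguish three cases.

*Case 1: $d<2A$.* Here $F=O(n\log n)$ and $\gamma\le n^{-1/(2Ac)}$. Theorem 5 with $s=\lfloor\lambda\rfloor$ gives $\Omega(n\log n)$ points with margin $n^{-O(1)}$. This margin is at least $\gamma$ if $c$ is small. For $d=4$, the common last coordinate is absorbed into the biases.

*Case 2: $\lambda<A$.* Here $F=O(\min\{d,\gamma^{-2}\})$. Apply Theorem 4(i) to the $(1,1,1,1)$-arrangement, with $\kappa=\min\{d,\lfloor\gamma^{-2}\rfloor\}$.

*Case 3: $d\ge2A$ and $\lambda\ge A$.* We first allow for the margin that sphere slicing will cost. Put

$$\gamma'=12\gamma n^{8/d},\qquad t'=\frac\lambda{\gamma'^2d}=\frac t{144\,n^{16/d}},\qquad q=\min\{n,t'\}.$$

The assumption on $n$ gives $n^{16/d}\le1/\gamma$, so $\gamma'\le12\sqrt\gamma$. If $\lambda\le d$, then $t'\ge t/(144\cdot2^{16})$. If $\lambda>d$, then $1/\gamma\le\sqrt t$, and so $t'\ge\sqrt t/144$. In both situations

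$$\log(1+q)=\Omega\left(\log(1+\min\{n,t\})\right).\tag{3}$$

Choose

$$s=\max\left\{1,\left\lfloor\frac{\log q}{4A}\right\rfloor\right\},\quad M=\left\lfloor\min\left\{\frac\lambda{As},\frac d{2A}\right\}\right\rfloor,\quad\kappa=\left\lfloor\min\left\{\frac{4^{-As}}{\gamma'^2},\frac d{2AM}\right\}\right\rfloor.$$

Then $s=\Omega(\log(1+q))$, $\ As\le\lambda$ and $4^{As}\le\max\{4^A,\sqrt q\}$. In particular $M\ge1$.

We also have $\kappa\ge1$. Indeed, for small $c$,

$$\gamma'^{-2}\ge\frac1{144\gamma}\ge\max\{4^A,\log(1/\gamma)\}.$$

Since $\lambda/d\le\log(1/\gamma)$, it follows that $q\le t'\le\gamma'^{-4}$. Hence $4^{As}\le\gamma'^{-2}$, and both entries in the definition of $\kappa$ are at least 1.

Take the arrangement of Theorem 8. It has $n_0\le2^{AsM}\le n$. The sum of $\kappa$ copies has dimension $AM\kappa\le d/2$ and margin $2^{-As}/\sqrt\kappa\ge\gamma'$. Apply sphere slicing to this sum, with

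$$u=\lfloor n/n_0\rfloor,\qquad r=\lceil d/4\rceil,\qquad\rho=n^{-4/d}.$$

This is allowed, because $\rho^{-r}\ge n$. The resulting dimension is at most $d/2+\lceil d/4\rceil+2\le d$, since $d\ge12$. The margin is at least $\rho^2\gamma'/12=\gamma$, and at most $n$ weights are used. As $un_0\ge n/2$, the number of points is at least $nsM\kappa/(2A)$.

By (3), it remains to show that $sM\kappa=\Omega(d\log(1+q))$. This is clear if $M\kappa\ge d/(4A)$. Otherwise, since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the minima defining $M$ and $\kappa$ are both attained at their first entries. Then

$$sM\kappa\ge\frac{\lambda\,4^{-As}}{4A\gamma'^2}=\frac{d\,t'\,4^{-As}}{4A}\ge\frac d{4A}\min\{4^{-A}q,\sqrt q\}=\Omega(d\log(1+q)).\qquad■$$

If $\gamma\le c$ and $d\ge\log n/\gamma^2$, then $t\le1$ and the condition $n\le\gamma^{-cd}$ holds automatically. This gives the dimension-free form of the result.

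**Theorem 10:** If $n\ge2$, $0<\gamma\le c$ and $d\ge\log n/\gamma^2$, then $h_\gamma(\mathrm{MIN}(d,n))$ and $h_\gamma(\mathrm{MINMAX}(d,n))$ are both $\Theta(n\log n/\gamma^2)$.

Our $\gamma$-shattering is fat-shattering with all thresholds equal to zero. So Theorem 10 also shows that the upper bound of [10] on the fat-shattering dimension of $n$-fold maxima of bounded affine functions has the right order.

We finish with two consequences. The first says that the logarithm in the $\varepsilon$-net lower bound of Pach and Tardos [18] survives when only halfspaces with margin have to be hit.

**Theorem 11:** Let $0<\varepsilon\le1/4$ and $0<\gamma\le c$. There is a set $\mathcal P$ of $\Omega(\log(1/\varepsilon)/(\varepsilon\gamma^2))$ points in a Euclidean unit ball with the following property. Every $S\subseteq\mathcal P$ with $|S|\le|\mathcal P|/2$ misses a halfspace that contains at least $\varepsilon|\mathcal P|$ of the points and whose boundary is at distance at least $\gamma$ from $\mathcal P$.

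*Proof.* Take the arrangement of Theorem 9 with $n=\lfloor1/(2\varepsilon)\rfloor$ and large $d$. Realize $Y=\mathcal P\setminus S$. None of the $n$ halfspaces meets $S$, and one of them contains at least $|\mathcal P|/(2n)\ge\varepsilon|\mathcal P|$ points. ■

The second concerns $k$-means clustering, where the cost of a point is its squared distance to the nearest of $k$ centers. An *$\varepsilon$-coreset* of $\mathcal P$ is a subset with nonnegative weights whose weighted cost is within a factor $1\pm\varepsilon$ of the total cost of $\mathcal P$, for every choice of the centers. The Euclidean lower bounds of [21], [22] are linear in $k$ for fixed $\varepsilon$. The next bound is superlinear in $k$, although [22] has a stronger dependence on $\varepsilon$.

**Theorem 12:** If $k\ge2$ and $0<\varepsilon\le c/4$, then there is a finite Euclidean point set for which every $\varepsilon$-coreset has $\Omega(k\log k/\varepsilon^2)$ points.

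*Proof.* Theorem 9 gives an arrangement with $k$ weights, margin $c$ and $\Omega(k\log k)$ points. Let $\mathcal P$ be the sum of $\kappa=\lfloor(c/(4\varepsilon))^2\rfloor$ copies. It has $N=\Omega(k\log k/\varepsilon^2)$ points. By the proof of Theorem 4(i), the inner products between points and weights have absolute values between $c/\sqrt\kappa$ and $1/\sqrt\kappa$. Using one extra coordinate for the points and another for the weights, make all of them unit vectors without changing these products.

Suppose that a coreset $S$ has at most $cN/2$ points. Placing all centers at the origin shows that its total weight is at least $(1-\varepsilon)N$.

Now take as centers the vectors $\mathbf w_1,\dots,\mathbf w_k$ that realize $Y=\mathcal P\setminus S$. The cost of $\mathbf x$ is $2-2\max_i\mathbf w_i^T\mathbf x$. The total cost of $\mathcal P$ is therefore at most

$$2N-\frac2{\sqrt\kappa}\big(c(N-|S|)-|S|\big)\le2N.$$

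Every point of $S$ costs at least $2+2c/\sqrt\kappa\ge2+8\varepsilon$. The coreset property then gives $(1+4\varepsilon)(1-\varepsilon)\le1+\varepsilon$, which is false for $0<\varepsilon<1/2$. ■

## IV. Conclusion

We determined the order of the VC dimension of convex polytope classifiers with margin, jointly in the dimension, the number of facets and the margin. Formula (1) passes from $n\log n/\gamma^2$ in high dimension to the margin-free value $dn\log n$, which is already reached when $\gamma\le1/\sqrt{dn}$. A fixed margin removes the dependence on $d$, but each facet still costs order $\log n$ examples, whatever learning algorithm is used.

The constant $c$ given by the proof is very small, and we made no attempt to optimize it. It would be interesting to find the largest margin at which the $\log n$ factor still appears. The precise order in the range $n>\gamma^{-cd}$, where the unit ball begins to run out of room for separated points, also remains open.

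## References

[1] G. Takács, B. Pataki, "Lower bounds on the Vapnik-Chervonenkis dimension of convex polytope classifiers", *Proc. 11th International Conference on Intelligent Engineering Systems*, 2007.

[2] N. Alon, S. Hanneke, R. Holzman, S. Moran, "A theory of PAC learnability of partial concept classes", *Proc. FOCS*, 2021.

[3] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy, "Optimal PAC bounds without uniform convergence", *Proc. FOCS*, 2023.

[4] M. Csikós, N. H. Mustafa, A. Kupavskii, "Tight lower bounds on the VC-dimension of geometric set systems", *Journal of Machine Learning Research*, vol. 20, 2019. See also arXiv:1807.07924.

[5] R. I. Arriaga, S. Vempala, "An algorithmic theory of learning: robust concepts and random projection", *Machine Learning*, vol. 63, 2006.

[6] A. R. Klivans, R. A. Servedio, "Learning intersections of halfspaces with a margin", *Journal of Computer and System Sciences*, vol. 74, 2008.

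[7] A. Kantchelian, M. C. Tschantz, L. Huang, P. L. Bartlett, A. D. Joseph, J. D. Tygar, "Large-margin convex polytope machine", *Proc. NIPS*, 2014.

[8] L.-A. Gottlieb, E. Kaufman, A. Kontorovich, G. Nivasch, "Learning convex polyhedra with margin", arXiv:1805.09719.

[9] S. Patel, S. Vempala, "Tight bounds for learning polyhedra with a margin", arXiv:2604.14614, 2026.

[10] I. Attias, A. Kontorovich, "Fat-shattering dimension of k-fold aggregations", *Journal of Machine Learning Research*, vol. 25, 2024.

[11] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth, "Learnability and the Vapnik-Chervonenkis dimension", *Journal of the ACM*, vol. 36, 1989.

[12] D. P. Dobkin, D. Gunopulos, "Concept learning with geometric hypotheses", *Proc. COLT*, 1995.

[13] N. Sauer, "On the density of families of sets", *Journal of Combinatorial Theory (A)*, vol. 13, 1972.

[14] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions", *Journal of the American Statistical Association*, vol. 62, 1967.

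[15] F. J. MacWilliams, N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, 1977.

[16] B. Carl, A. Pajor, "Gelfand numbers of operators with values in a Hilbert space", *Inventiones Mathematicae*, vol. 94, 1988.

[17] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[18] J. Pach, G. Tardos, "Tight lower bounds for the size of epsilon-nets", *Journal of the American Mathematical Society*, vol. 26, 2013.

[19] D. Eisenstat, D. Angluin, "The VC dimension of k-fold union", *Information Processing Letters*, vol. 101, 2007.

[20] R. M. Tanner, "A recursive approach to low complexity codes", *IEEE Transactions on Information Theory*, vol. 27, 1981.

[21] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn, "Towards optimal lower bounds for k-median and k-means coresets", *Proc. STOC*, 2022.

[22] L. Huang, J. Li, X. Wu, "On optimal coreset construction for Euclidean (k,z)-clustering", *Proc. STOC*, 2024.
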